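\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}

\begin{document}
\title{Symmetric Superimposed Codes\\ Beyond Random Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We improve the existence theorem of Emad, Shen and Milenkovic for symmetric $m$-disjunct codes, also known as binary frameproof or $(m,1)$-separating codes. For $m=2$, we obtain rate $0.2145$ at all large lengths $n$; random coding gives $0.2075$, and the known algebraic constructions give less than $0.209$. The proof combines an inner code with a parity obstruction and linearly many random Gaussian constraints. For $m=2$, Gaussian constraints also improve strictly on uniform random coding when a fraction $\delta<1/16$ of the outcomes may become inconclusive. For each fixed $m\geq3$, we enlarge the constant-weight random coding bound by a factor of order $n^{1/m}$, which leaves the rate unchanged.
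\end{abstract}

\section{Introduction}

Group testing identifies a few defective subjects in a large population by examining pools of subjects~\cite{D43}. In a nonadaptive scheme, each subject receives a binary signature of length $n$, and the superimposed codes of Kautz and Singleton~\cite{KS64} are families of signatures from which every small defective set can be recovered. Emad, Shen and Milenkovic~\cite{ESM11} studied a symmetric model, in which a test reports the common symbol of the defective signatures if they agree, and is inconclusive otherwise. Their Theorem~1 gives symmetric $m$-disjunct codes of rate $\frac1m\log\frac{2^m}{2^m-1}$ for every fixed $m\geq2$.

The same codes are known as binary frameproof codes and as $(m,1)$-separating systems. For $m=2$, they are the subsets of the cube that span only acute angles, and the rate above is the classical random coding bound $\frac12\log\frac43=0.207518\ldots$~\cite{EF83,K95}. The rate cannot exceed $1/2$~\cite{K95}. Randriambololona~\cite{R13} reached $0.207565$ by concatenating algebraic geometry codes with a shortened Nordstrom--Robinson code. Inserting the later curves of~\cite{BBGS15} over $\mathbb F_{128}$ into his Theorem~2 gives $47/225<0.209$. We know of no larger rate in the literature. For $m\geq3$, the best rates known to us come from the constant-weight ensemble of D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{DVPS14}.

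Our main result, Theorem~\ref{main}, is that rate $0.2145$ is achievable for $m=2$. Theorem~\ref{noisy} beats uniform random coding for $m=2$, by an unspecified positive amount, when a fraction $\delta<1/16$ of the outcomes may become inconclusive. For fixed $m\geq3$ we do not improve the rate of~\cite{DVPS14}, but Theorem~\ref{general} gains a factor of order $n^{1/m}$ in the number of codewords.

Two ingredients lead to the main result. The first is an inner code in which most inclusions are ruled out by parity. It joins the oddtown and eventown configurations~\cite{B69}, as the Nordstrom--Robinson code does. Imperfect inner codes under a random outer code were used for hashing by Xing and Yuan~\cite{XY23} and by Yuan and Zhu~\cite{YZ26}. The second ingredient forces $0.072n$ Gaussian projections of every codeword to lie near two prescribed values. Constraints of this kind come from symmetric perceptron models~\cite{APZ19}. We show that each constraint makes a typical inclusion less likely. It also makes close pairs more likely, but these can be expurgated.

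Section~\ref{sec:codes} contains the definitions and a deletion argument. Section~\ref{sec:two} treats strength two, without and with noise, and Section~\ref{sec:large} treats larger strengths.

\section{Symmetric Superimposed Codes}\label{sec:codes}

We write $\log$ and $\ln$ for the binary and natural logarithms, $\oplus$ for addition modulo two, and $d$ for Hamming distance.

\begin{defin}
A position \emph{separates} a binary word $\x$ from $\y_1,\dots,\y_m$ if $\x$ differs there from every $\y_i$. The tuple $(\x,\y_1,\dots,\y_m)$ is \emph{bad} if there is no such position. A code with more than $m$ words is \emph{symmetric $m$-disjunct}, or has \emph{strength} $m$, if no such tuple of distinct codewords is bad. The largest size of such a code of length $n$ is $N_{\rm S}(n,m)$.
\end{defin}

A tuple is bad exactly when $\x$ is included in the ternary sum of the $\y_i$, so this agrees with the definition in~\cite{ESM11}. A triple $(\x,\y,\z)$ is bad exactly when $\x\oplus\y$ and $\x\oplus\z$ have disjoint supports. Its \emph{profile} is then
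\[
n_1=d(\x,\y),\quad n_2=d(\x,\z),\quad n_3=n-d(\y,\z),
\]
and $n_1+n_2+n_3=n$.

We sample words according to a random weight.

\begin{prop}\label{deletion}
Let $\phi$ be a bounded nonnegative random function on $\{0,1\}^n$ with $\E\phi(\x)=1$ for all $\x$. Let $\mathcal P$ be a set of ordered pairs containing every $(\x,\x)$, and let $\mathcal T$ be a set of ordered triples. Put
\[
P_2=4^{-n}\sum_{\mathcal P}\E\phi(\x)\phi(\y),\quad
P_3=8^{-n}\sum_{\mathcal T}\E\phi(\x)\phi(\y)\phi(\z).
\]
If $NP_2+N^2P_3\leq1/2$, there is a code of size at least $N/2$ in which no distinct words form a member of $\mathcal P$ or $\mathcal T$.
\end{prop}
\begin{IEEEproof}
Given $\phi$, take independently for each $\x$ a Poisson number of copies with mean $N2^{-n}\phi(\x)$. The expected number of copies is $N$. The expected numbers of ordered pairs and triples of different copies that lie in $\mathcal P$ and $\mathcal T$ are $N^2P_2$ and $N^3P_3$. Delete one copy from each. At least $N/2$ copies remain on average, and they are distinct words.
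\end{IEEEproof}

A \emph{Gaussian projection} is the random function
\[
Z(\x)=n^{-1/2}\sum_{j=1}^n\xi_j(-1)^{x_j},
\]
where the $\xi_j$ are independent standard normal variables. Each $Z(\x)$ is standard normal, and $\E Z(\x)Z(\y)=1-2d(\x,\y)/n$.

\section{Bounds on the Size of Codes of Strength Two}\label{sec:two}

\subsection{The Noise-free Case}

\begin{theorem}[Lower Bound]\label{main}
For all sufficiently large $n$,
\[
N_{\rm S}(n,2)\geq2^{0.2145n}.
\]
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{inner} supplies the inner code and Lemma~\ref{gauss} the Gaussian constraint. Lemma~\ref{ineq} shows that, once close pairs are removed, the resulting bound is largest at the balanced profile.

\begin{lemma}\label{inner}
Let $k=120$ and $M=36\cdot2^{51}$. There is a random set $C\subseteq\{0,1\}^k$ of size $M$, closed under complementation and with a translation-invariant law, that has the following properties. Let $\x,\y,\z$ be drawn independently and uniformly from $C$, and let expectations include the choice of $C$. Then
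\begin{equation}\label{innerpair}
\E\,0.45^{d(\x,\y)}\leq e^{-0.3171k}.
\end{equation}
Moreover, if $t_1,t_2,t_3\in[0.9,1.1]$ have sum $3$, then
\begin{multline}\label{innertriple}
\E\big[1_{\rm bad}\,t_1^{n_1}t_2^{n_2}t_3^{n_3}\big]\\
\leq1.0001\cdot\frac{26}{81}\Big(\frac34\Big)^{k}
\Big[1+0.0378\sum_{i=1}^3\Big(\frac{3-t_i}2\Big)^{k}\Big].
\end{multline}
\end{lemma}
\begin{IEEEproof}
For even $j$, let $W_j$ be the space of even-weight words of length $j$ modulo the all-one word. The dot product induces a nondegenerate alternating form on $W_j$, and $\dim W_j=j-2$. Such spaces are classified by their dimension, so $W_{120}$ is isometric to an orthogonal sum of $W_{18}$ and a space of dimension $102$. Let $L$ be a totally isotropic subspace of dimension $51$ in the second summand.

For $1\leq i\leq18$, let $v_i\in W_{18}$ be the class of the sum of the $i$th and the last unit vectors. These classes are distinct, and $(v_i\oplus v_j)\cdot(v_i\oplus v_l)=1$ for distinct $i,j,l$. Put $A=\bigcup_i(v_i\oplus L)$, so that $|A|=M/2$. To obtain $C$, apply a uniformly random isometry of $W_{120}$ to $A$, take the preimage among the even-weight words, and translate by a uniformly random word.

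Put $\va=\x\oplus\y$ and $\vb=\x\oplus\z$, with classes $\bar\va,\bar\vb$, and let $\Omega=|W_{120}|=2^k/4$. By Witt's theorem, the pair $(\bar\va,\bar\vb)$ is uniformly distributed once its linear relations and its dot product are given. Given the classes, the lifts $\va,\vb$ are independent and uniform. Since $P(\bar\va=0)=2/M$,
\[
\E\,t^{d(\x,\y)}\leq\frac{1+t^k}M+\frac{(1+t)^k+(1-t)^k}{4(\Omega-1)}.
\]
At $t=0.45$, the right side is less than $e^{-38.054}$, which gives~\eqref{innerpair}.

For~\eqref{innertriple}, suppose first that $\bar\va,\bar\vb$ are linearly independent. A bad triple has $\va\cdot\vb=0$. This requires two of the three words to come from the same coset of $L$, an event of probability $1-17\cdot16/18^2=13/81$. There are $2(\Omega-1)(\Omega-4)$ pairs $(\va,\vb)$ with independent orthogonal classes. The sum of $t_1^{n_1}t_2^{n_2}t_3^{n_3}$ over all disjoint pairs of even-weight words is $\frac14\sum_{\pm,\pm}(\pm t_1\pm t_2+t_3)^k$. Hence this case contributes at most
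\[
\frac{13}{81}\cdot\frac{3^k+3\cdot1.2^k}{8(\Omega-1)(\Omega-4)}.
\]

If $\bar\va=0\neq\bar\vb$, a bad triple needs $\va=\mathbf0$, which is one of the two lifts. This case contributes at most
\[
\frac{(3-t_1)^k+0.2^k}{4M(\Omega-1)}.
\]
The case $\bar\vb=0\neq\bar\va$ gives the same bound with $t_2$. If $\bar\va=\bar\vb\neq0$, then $\vb$ must be the complement of $\va$, and we get the same bound with $t_3$. Finally, $\bar\va=\bar\vb=0$ contributes at most $4\cdot1.1^k/M^2<10^{-12}(3/4)^k$.

The total is at most $1.0001$ times $\frac{26}{81}(\frac34)^k+\frac1M\sum_i(\frac{3-t_i}2)^k$. Since $\frac{81}{26M}(\frac43)^k=0.03778\ldots$, this proves~\eqref{innertriple}.
\end{IEEEproof}

For a bad triple of length $n$, write $u_i=n_i/n-1/3$, so that $\sum_i u_i=0$. Define
\[
f(a)=e^{1.8-0.6/a},\qquad g(a)=-\tfrac12\ln a+f(a)/3.04.
\]

\begin{lemma}\label{gauss}
There is a bounded even function $\psi\geq0$ such that $\psi_{\x}=\psi(Z(\x))$ has mean $1$ and the following hold. If $d(\x,\y)=\alpha n$ with $\alpha\leq0.2034$, then
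\begin{equation}\label{gausspair}
0.7986\,\alpha+0.072\ln\E\psi_{\x}\psi_{\y}\leq0.1684.
\end{equation}
If $(\x,\y,\z)$ is bad and all $u_i\geq-0.13$, then
\begin{multline}\label{gausstriple}
\ln\E\psi_{\x}\psi_{\y}\psi_{\z}\leq-0.01596\\
+\sum_{i=1}^3\big[g(0.334+0.996u_i)-g(0.334)\big].
\end{multline}
\end{lemma}
\begin{IEEEproof}
Let $s=\sqrt{1.2}$, let $\varphi_v$ be the centered normal density of variance $v$, and put
\[
\psi(z)=\frac1{2\varphi_1(s)}\sum_{\pm}\varphi_{0.004}\big(\pm s-\sqrt{0.996}\,z\big).
\]
Given words $\x_1,\dots,\x_j$, add independent centered normal variables of variance $0.004$ to the variables $\sqrt{0.996}\,Z(\x_i)$. Let $G$ be the resulting covariance matrix. Evaluating the joint density at the points $(\pm s,\dots,\pm s)$ gives
\begin{equation}\label{moment}
\E\prod_{i=1}^j\psi_{\x_i}=\frac{2^{-j}}{\sqrt{\det G}}\sum_{\ve\in\{\pm1\}^j}e^{0.6(j-\ve^TG^{-1}\ve)}.
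\end{equation}
For $j=1$, this equals $1$. For $j=2$ and $\rho=0.996(1-2\alpha)$, it equals
\[
K(\rho)=\frac{e^{1.2\rho/(1+\rho)}+e^{-1.2\rho/(1-\rho)}}{2\sqrt{1-\rho^2}}.
\]
Mehler's formula gives $K(\rho)=\sum_{l\text{ even}}\mathrm{He}_l(s)^2\rho^l/l!$, where the $\mathrm{He}_l$ are Hermite polynomials. Thus $K$ increases on $[0,1)$. On each interval of Table~\ref{tab}, we may therefore evaluate $K$ at the left endpoint and $0.7986\alpha$ at the right endpoint. This proves~\eqref{gausspair}.

\begin{table}[t]
\centering
\caption{Upper bounds used for close pairs.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Range of $\alpha$ & $\ln K$ & Left side of \eqref{gausspair}\\
\hline\hline
$[0,\,0.001]$ & 2.321 & 0.1680\\
$[0.001,\,0.015]$ & 2.120 & 0.1647\\
$[0.015,\,0.09]$ & 1.260 & 0.1626\\
$[0.09,\,0.17]$ & 0.400 & 0.1646\\
$[0.17,\,0.198]$ & 0.127 & 0.1673\\
$[0.198,\,0.2034]$ & 0.082 & 0.1684\\
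\hline
\end{tabular}
\end{table}

For a bad triple, $G=\sum_{i=0}^3p_i\ve_i\ve_i^T$, where
\begin{equation}\label{patterns}
\begin{aligned}
\ve_0&=(1,-1,-1)^T,&\ve_1&=(1,-1,1)^T,\\
\ve_2&=(1,1,-1)^T,&\ve_3&=(1,1,1)^T,
\end{aligned}
\end{equation}
$p_0=0.001$, and $p_i=0.996n_i/n+0.001$ for $i\geq1$. By the Cauchy--Binet formula, $\det G=16\Delta$ with $\Delta=\sum_i\prod_{l\neq i}p_l$. Differentiating in $p_i$ gives
\[
\ve_i^TG^{-1}\ve_i=\frac{\partial\ln\Delta}{\partial p_i}
=\Big(p_i+\frac1{\sum_{l\neq i}1/p_l}\Big)^{-1}.
\]
For $i\geq1$, this is at least $1/a_i$, where $a_i=p_i+p_0=0.334+0.996u_i$. For $i=0$, it is at least $1/0.112$, because $\sum_{l\geq1}1/p_l\geq9/0.999$. As $f(0.112)<0.0286$, equation~\eqref{moment} yields
\[
\E\psi_{\x}\psi_{\y}\psi_{\z}\leq\frac{0.0286+f(a_1)+f(a_2)+f(a_3)}{16\sqrt\Delta}.
\]
Since $\sum_i p_i=1$, we have $\Delta=a_1a_2a_3-p_0^2$. Also $a_1a_2a_3\geq0.2^2\cdot0.334$, so $-\frac12\ln\Delta\leq0.00004-\frac12\sum_i\ln a_i$. Apply $\ln S\leq\ln3.04-1+S/3.04$ to the numerator. The logarithm of the expectation is then at most
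\[
\ln0.19-1+\frac{0.0286}{3.04}+0.00004+\sum_{i=1}^3g(a_i).
\]
When all $a_i=0.334$, this is less than $-0.01596$, which proves~\eqref{gausstriple}.
\end{IEEEproof}

\begin{lemma}\label{ineq}
Let
\[
J(u)=\frac{\ln(1+0.0378e^{-20u})}{120}+0.072\,g(0.334+0.996u).
\]
If $u_1,u_2,u_3\geq-0.13$ have sum zero, then
\[
\sum_{i=1}^3\Big[J(u_i)-J(0)-\Big(\frac13+u_i\Big)\ln\Big(1+\frac{u_i}3\Big)\Big]\leq0.
\]
\end{lemma}
\begin{IEEEproof}
All $u_i$ lie in $[-0.13,0.26]$, and we first show that $J'''\leq0$ there. Put $b=0.0378e^{-20u}<0.51$. The first term of $J$ has third derivative $-\frac{200}3b(1-b)/(1+b)^3<0$. For the second term, put $a=0.334+0.996u$ and $v=0.6/a\in[1,3]$. Then
\[
a^3g'''(a)=-1+e^{1.8-v}(v^3-6v^2+6v)/3.04<0,
\]
since the cubic is at most $1$ on $[1,3]$ and $e^{0.8}<3.04$.

Write $J(u)=J(0)+J'(0)u+q(u)u^2$. Then $q(u)=\int_0^1(1-t)J''(tu)\,dt$ is nonincreasing. Evaluating the two terms of $J$ separately gives
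\begin{align*}
q(0)&<0.0585+0.072\cdot1.6864<0.18,\\
q(-0.13)&<\frac{0.002331+0.072\cdot0.05705}{0.0169}<0.381.
\end{align*}
The function $(\frac13+u)\ln(1+\frac u3)$ has fourth derivative $2(u+3)^{-3}+16(u+3)^{-4}>0$. It is therefore at least its cubic Taylor polynomial $\frac u9+\frac{17}{54}u^2-\frac{25}{486}u^3$. The linear terms cancel in the sum, which is thus at most
\[
0.0662\sum_{u_i<0}u_i^2-0.1348\sum_{u_i\geq0}u_i^2+\frac{25}{486}\sum_iu_i^3.
\]
If no $u_i$ is negative, all are zero. If exactly one is negative, say $u_1$, then $\sum_iu_i^3=3u_1u_2u_3\leq0$ and $u_2^2+u_3^2\geq u_1^2/2$. The expression is then at most $(0.0662-0.0674)u_1^2$. If $u_1,u_2$ are negative, then $u_1^2+u_2^2\leq u_3^2$ and $\sum_iu_i^3\leq0.26u_3^2$. The expression is then at most $(0.0662-0.1348+0.0134)u_3^2$. Both bounds are negative.
\end{IEEEproof}

We now assemble the code. Let $3000$ divide $n$, and split each word into blocks $\x^{(l)}$ of length $120$. Take copies $C_l$ of the inner code and Gaussian projections $Z_j$, all independent, and put
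\[
\phi(\x)=\prod_{l=1}^{n/120}\frac{2^{120}}M1_{\{\x^{(l)}\in C_l\}}\cdot\prod_{j=1}^{0.072n}\psi(Z_j(\x)).
\]
Then $\E\phi(\x)=1$, and $\phi$ is invariant under complementation.

Let $\alpha_0=1/3-0.13<0.2034$. Let $\mathcal P$ consist of the pairs at distance less than $\alpha_0n$ or more than $(1-\alpha_0)n$. Let $\mathcal T$ consist of the bad triples with all $u_i\geq-0.13$. Every other bad triple contains a pair from $\mathcal P$, so Proposition~\ref{deletion} produces a symmetric $2$-disjunct code.

In $P_2$ and $P_3$, the Gaussian factors depend only on the distance or the profile. The remaining factors sum to the probability of that distance or profile for independent uniform words of $\prod_lC_l$.

By~\eqref{innerpair} and $\ln(1/0.45)<0.7986$, distance $\alpha n$ has probability at most $e^{(-0.3171+0.7986\alpha)n}$. Using~\eqref{gausspair}, and complementation for the distant pairs, we get
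\[
P_2\leq2(n+1)e^{-0.1487n}.
\]

For a profile in $\mathcal T$, take $t_i=1+u_i/3$. The probability of a bad triple with this profile is at most the right side of~\eqref{innertriple}, raised to the power $n/120$ and divided by $\prod_it_i^{n_i}$. The bracket in~\eqref{innertriple} is at most $\prod_i(1+0.0378e^{-20u_i})$. By~\eqref{gausstriple}, the profile thus contributes at most $e^{(E_0+\Sigma)n}$ to $P_3$, where $\Sigma\leq0$ is the sum in Lemma~\ref{ineq} and
\begin{align*}
E_0&=\ln\frac34+\frac{\ln(1.0001\cdot\frac{26}{81}\cdot1.0378^3)}{120}-0.072\cdot0.01596\\
&<-0.287682-0.008541-0.001149<-0.29737.
\end{align*}
Hence $P_3\leq(n+1)^2e^{-0.29737n}$.

Proposition~\ref{deletion} now applies with $N=e^{0.148683n}$ for large $n$. Since $0.2145\ln2<0.148681$, padding the words with fewer than $3000$ zeros proves the theorem for every large length.
\end{IEEEproof}

\begin{remark}
The inner code has rate about $0.468$, and random selection from its powers gives rate about $0.2137$. The Gaussian constraints use the entropy that this selection discards. They cannot simply be absorbed into a count of all bad triples: the triples with $\x=\y$ would then dominate. This is why close pairs are deleted separately.
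\end{remark}

\subsection{Codes in the Presence of Noise}

The noise considered in~\cite{ESM11} turns conclusive outcomes into inconclusive ones. We allow an adversary to choose the affected tests. Call a code \emph{$\delta$-robust} if every codeword is separated from any two others in more than $\delta n$ positions. Such a code still identifies up to two defectives when at most $\delta n$ outcomes become inconclusive.

For $\delta<1/4$, uniform random coding with deletion gives rate $\frac12D(\delta)$, where
\[
D(\delta)=\delta\log(4\delta)+(1-\delta)\log\frac{4(1-\delta)}3.
\]
The weight in the next proof is a Gaussian analogue of the parity constraint that Yuan and Zhu~\cite{YZ26} used for list recovery.

\begin{theorem}[Lower Bound with Noise]\label{noisy}
For every $0\leq\delta<1/16$, there is $\gamma>0$ such that $\delta$-robust codes of size at least $2^{(D(\delta)/2+\gamma)n}$ exist for all large $n$.
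\end{theorem}
\begin{IEEEproof}
For $\omega>0$, put $\tau=e^{-\omega^2/2}$ and
\[
\psi(z)=\frac{1-\cos\omega z}{1-\tau}.
\]
Then $\E\psi(Z(\x))=1$. Write a triple $(\x,\y,\z)$ in $\pm1$ notation, and let $p_i$ be the fraction of positions showing the pattern $\pm\ve_i$ of~\eqref{patterns}. Thus $p_0$ is the fraction of separating positions. The moment
\[
\Psi(p)=\E\,\psi(Z(\x))\psi(Z(\y))\psi(Z(\z))
\]
is determined by the covariance matrix $\sum_ip_i\ve_i\ve_i^T$, and is a bounded continuous function of $p$.

On the set $p_0\leq\delta$, the divergence $D_4(p)=\sum_ip_i\log(4p_i)$ has minimum $D(\delta)$. It is attained only at the point $p^*$ with $p_0=\delta$ and $p_1=p_2=p_3$. There the three correlations are $\rho,\rho,-\rho$, with $\rho=(1-4\delta)/3>1/4$, and $Z(\y)+Z(\z)-Z(\x)$ has variance $3-6\rho$. A centered normal variable $Y$ satisfies $\E\cos\omega Y=\tau^{\operatorname{Var}Y}>0$. Expanding the products of cosines therefore gives
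\[
(1-\tau)^3\Psi(p^*)\leq1-3\tau+3\tau^{2-2\rho}-\tfrac14\tau^{3-6\rho}.
\]
Since $3-6\rho<2-2\rho$, we can fix $\omega$ so large that the right side is less than $1-3\tau\leq(1-\tau)^3$. Then $\Psi(p^*)<1$.

Let $\phi$ be the product of $\lfloor\kappa n\rfloor$ independent factors $\psi(Z_j(\x))$. Let $\mathcal P$ be the diagonal, and let $\mathcal T$ be the set of triples with $p_0\leq\delta$. Counting by types,
\[
P_3\leq(n+1)^3\max_{p_0\leq\delta}2^{-nD_4(p)}\Psi(p)^{\lfloor\kappa n\rfloor}.
\]
In a small neighborhood of $p^*$, the function $\Psi$ is at most a constant less than $1$. Outside it, $D_4$ exceeds $D(\delta)$ by a positive constant. Hence, for sufficiently small $\kappa>0$, there is $\gamma\in(0,0.1)$ with $P_3\leq2^{-(D(\delta)+3\gamma)n}$ for large $n$. For small $\kappa$ we also have $P_2\leq2^{-n}\|\psi\|_\infty^{\kappa n}\leq2^{-n/2}$. As $D(\delta)<0.42$, Proposition~\ref{deletion} applies with $N=2\cdot2^{(D(\delta)/2+\gamma)n}$.
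\end{IEEEproof}

\section{Bounds on the Size of Codes of Larger Strength}\label{sec:large}

Let $\mathcal B$ be $\{0,1\}^{m+1}$ without the separating patterns $(1,0,\dots,0)$ and $(0,1,\dots,1)$. For $0<Q<1$, let $\pi$ have maximum entropy among the distributions on $\mathcal B$ whose marginals are all Bernoulli$(Q)$. Put
\[
R_m(Q)=\frac{(m+1)h(Q)-H(\pi)}m,
\]
where $h$ is the binary entropy function. The bound of~\cite{DVPS14} is $\max_QR_m(Q)$; for example, it is $0.0800$ for $m=3$. We apply to that ensemble the independent set method used for acute sets in~\cite{AB09} and for related codes in~\cite{YZG17}.

\begin{theorem}[Lower Bound]\label{general}
For fixed $m\geq3$ and $0<Q<1$, there is $c>0$ such that, for all large $n$,
\[
N_{\rm S}(n,m)\geq c\,n^{1/m}\,2^{nR_m(Q)}.
\]
\end{theorem}
\begin{IEEEproof}
Write $R=R_m(Q)$, let $(X_0,\dots,X_m)$ have law $\pi$, and put $I_S=|S|h(Q)-H(X_S)$ for $S\subseteq\{0,\dots,m\}$. The full set has $I_S=mR$.

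\begin{lemma}\label{balanced}
If $2\leq|S|\leq m$, then $I_S<(|S|-1)R$.
\end{lemma}
\begin{IEEEproof}
Some feasible distribution has full support on $\mathcal B$: mix a small multiple of the uniform distribution with the two constant patterns. The maximizer $\pi$ thus has full support. It is unique, and so symmetric in $X'=(X_1,\dots,X_m)$. By Lagrange multipliers, $\pi$ is obtained from independent variables $X_0\sim\text{Bernoulli}(r)$ and $X_1,\dots,X_m\sim\text{Bernoulli}(y)$ by conditioning on $\mathcal B$, for some $r,y\in(0,1)$.

The increments $I(X_i;X_0,\dots,X_{i-1})$, $1\leq i\leq m$, have average $R$ and are nondecreasing by symmetry. The last exceeds the first, because $X_m$ depends on $X_1,\dots,X_{m-1}$ given $X_0=1$. This proves the claim when $0\in S$.

For $0\notin S$, the same monotonicity applied to $X'$ reduces the claim to $S=\{1,\dots,m\}$. Equality of the marginals of $X_0$ and $X_1$ reads
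\[
r\sum_{i=0}^{m-2}(1-y)^i=(1-r)\sum_{i=0}^{m-2}y^i.
\]
Both sums lie in $[1,m-1]$, so $\max(r,1-r)\leq(m-1)/m$.

For the rest of this lemma, measure information in nats. Let $\mu=\text{Bernoulli}(y)^m$ and $\Ent w=\E_\mu w\ln w-\E_\mu w\ln\E_\mu w$. Let $\mu_0,\mu_1$ be the masses of the all-zero and all-one words, and let $w_0,w_1$ be the indicators of the complements of these two points. Put $w=rw_0+(1-r)w_1$. The law of $X'$ has density $w/\E_\mu w$, so its divergence from $\mu$ is $D=\Ent w/\E_\mu w$. Conditioning on $X_0$ gives
\[
D+I(X_0;X')=\frac{r\Ent w_0+(1-r)\Ent w_1}{\E_\mu w}.
\]
Use $(1-t)\ln(1-t)+t=\sum_{j\geq2}t^j/(j(j-1))$, and drop the mixed terms in $(r\mu_0+(1-r)\mu_1)^j$. This yields
\begin{align*}
\Ent w&\leq\sum_{j\geq2}\frac{r^j(\mu_0-\mu_0^j)+(1-r)^j(\mu_1-\mu_1^j)}{j(j-1)}\\
&<r^2\Ent w_0+(1-r)^2\Ent w_1.
\end{align*}
Thus $D<\frac{m-1}m(D+I(X_0;X'))$. Since $\mu$ is a product measure, $I_S\leq D<(m-1)I(X_0;X')$. The identity $I_S+I(X_0;X')=mR$ finishes the proof.
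\end{IEEEproof}

Draw words independently and uniformly among those of weight $\lfloor Qn\rfloor$. We first show that a given $(m+1)$-tuple is bad with probability $O(2^{-mRn})$. By the product form of $\pi$, every bad tuple with these weights has probability $\Theta(2^{-nH(\pi)})$ under $\pi^{\otimes n}$. As $\mathcal B$ affinely spans $\mathbb R^{m+1}$, the local limit theorem bounds their total probability by $O(n^{-(m+1)/2})$. Dividing their number by $\binom n{\lfloor Qn\rfloor}^{m+1}$ and using Stirling's formula gives the claim.

Call a bad tuple \emph{typical} if its type lies in a small fixed neighborhood of $\pi$. Given the words in the places $S$ of a tuple, counting conditional types bounds its probability of being typical by $2^{-(mR-I_S-\beta)n}$ for large $n$. Here $\beta>0$ can be made arbitrarily small by shrinking the neighborhood. By Lemma~\ref{balanced} and the uniqueness of $\pi$, we can fix the neighborhood and $\gamma>0$ so that, for large $n$:
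\begin{itemize}
\item given any $j$ of its words, $2\leq j\leq m$, a tuple is typical with probability at most $2^{-((m+1-j)R+\gamma)n}$;
\item a tuple is bad but not typical with probability at most $2^{-(mR+\gamma)n}$.
\end{itemize}

Let $\epsilon=\gamma/(3m)$ and draw $V=\lceil2^{(R+\epsilon)n}\rceil$ indexed words. The expected number of typical tuples is $O(V2^{m\epsilon n})$, and that of the other bad tuples is $o(V)$. For $2\leq j\leq m$, the expected number of pairs of typical tuples sharing exactly $j$ indices is $O(V2^{((2m+1-j)\epsilon-\gamma)n})=o(V)$. By Markov's inequality, some outcome satisfies all these bounds.

Delete an index from each nontypical bad tuple and from each such pair. The index sets of the remaining bad tuples form a linear $(m+1)$-uniform hypergraph, meaning that two edges share at most one vertex. After discarding vertices of large degree, at least $V/4$ vertices remain, and all degrees are at most $t^m$ for some $t=\Theta(2^{\epsilon n})$.

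Duke, Lefmann and R\"odl~\cite{DLR95} proved that a linear $(m+1)$-uniform hypergraph with $v$ vertices and degrees at most $t^m$, with $t$ sufficiently large, has an independent set of size at least $c_m(v/t)(\ln t)^{1/m}$, where $c_m>0$. Here this gives $\Omega(n^{1/m}2^{Rn})$ indices with no bad tuple. Their words are distinct, since a repeated word would create a bad tuple.
\end{IEEEproof}

\end{document}
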